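# BOUNDED ONE-SIDED ORBITS OF THE SCALAR METHOD OF ORDER 1.839… CONVERGE AT A UNIVERSAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-point method of order 1.839… for a real equation $F(x)=0$, assuming no smoothness, convexity or continuity of $F$. If the iterates are bounded and strictly monotone, and the values $F(x_n)$ have one sign, then the errors decrease R-linearly with factor at most $0.5136\ldots$ and the residuals with factor at most $0.2565\ldots$. Both constants are roots of quartic polynomials, and both are attained. Under the same assumptions, the secant method and the analogous methods with four or more points can converge arbitrarily slowly. We also show that the three-point method never converges strictly monotonically to a zero of finite multiplicity at least three of a smooth function.

**MSC 2020.** 65H05, 41A25, 39A30.

**Keywords.** Potra's method, generalized secant method, divided differences, monotone convergence, R-linear convergence, multiple zero.

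## 1. INTRODUCTION

We consider the equation

$$F(x)=0,\tag{1}$$

where $F$ is a real function on a set $D\subseteq\mathbb R$, and the iteration

$$x_{n+1}=x_n-L_n^{-1}F(x_n),\qquad L_n=[x_n,x_{n-1}]+[x_{n-2},x_n]-[x_{n-2},x_{n-1}],\quad n\ge0.\tag{2}$$

Here $[x,y]$ and $[x,y,z]$ denote the usual divided differences of $F$. Method (2) is the case $k=2$ of

$$x_{n+1}=x_n-F(x_n)/P_n'(x_n),\tag{3}$$

where $P_n$ is the polynomial of degree at most $k$ interpolating $F$ at $x_n,\dots,x_{n-k}$; see Traub [10] and Sidi [7]. The case $k=1$ is the secant method.

Potra [5] analyzed (2) in Banach spaces under Lipschitz conditions on the divided differences, and Argyros [1] weakened these conditions. In [1, Th. 1], inequalities between the Lipschitz constants are used to make a majorizing sequence both monotone and geometrically convergent. We ask whether, for method (2) itself, the second property follows from the first when all hypotheses on $F$ are removed.

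An *orbit* is an infinite sequence generated by the method. We call it *one-sided* if it is strictly monotone, starting points included, and the values $F(x_n)$ are all positive or all negative. How slowly can a one-sided orbit converge?

The known results suggest that there is no limit. For $F(x)=x^\mu$, Newton's method converges monotonically with ratio $1-1/\mu$. The ratio of the secant method also tends to 1 as the multiplicity grows [2], [9].

We show that (2) behaves differently. Every bounded one-sided orbit converges with R-factor at most $0.5136\ldots$, which is only slightly more than Newton's ratio at a double zero. We also find the best factor for the residuals, and prove that $k=2$ is the only member of family (3) with a universal rate. All theorems concern a single real equation. Remark 1 shows that the bound fails for systems.

## 2. SEMILOCAL ANALYSIS

In this section no solution of (1) is assumed to exist. Let $\rho=0.51361\ldots$ and $\omega=0.25655\ldots$ be the unique roots of

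$$(1-\rho^2)^2=4\rho^3,\qquad 16\omega^4+8\omega^3-21\omega^2-11\omega+4=0\tag{4}$$

in $(0,1)$ and $(0,\frac12)$ respectively. Define the parameters

$$p=\frac{1+3\rho^2}{3+\rho^2}=0.5488\ldots,\qquad m=p+\rho=1.0624\ldots,\qquad \varepsilon=p-\rho=0.0352\ldots,$$

and the functions

$$\lambda(\theta)=\begin{cases}0.51,&\theta\le 1/25,\\ \rho,&\theta>1/25,\end{cases}\qquad \psi(\theta,q)=(1-\theta)(1+\theta^2)q^2-\theta q+\theta^3 .$$

Let $0<q<\frac12$. The cubic $\psi(\theta,q)=(1-q^2)\theta^3+q^2\theta^2-q(1+q)\theta+q^2$ is positive at $0$ and on $[1,\infty)$. By Descartes' rule it has exactly one negative zero, which is simple. Its discriminant is

$$q^3(1-q)(16q^4+8q^3-21q^2-11q+4),$$

and the last factor decreases on $[0,\frac12]$. Hence, for $0<q<\frac12$,

$$\psi(\cdot,q)\text{ has a zero in }(0,1)\iff q\le\omega.\tag{5}$$

The following inequality is the main step.

**LEMMA 1.** *Let $a,c,\tau>0$, and put $\theta=1/(1+a)$, $\theta'=c/(1+c)$, $\chi=(1+\theta\theta')^{-1/2}$. If*

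$$1+a\ge c(\chi+\tau)^2+\tau^2,\tag{6}$$

*then*

$$\big(c+\lambda(\theta')\big)\tau^m\le\rho\big(1+\lambda(\theta)a\big).\tag{7}$$

*Proof.* For $0.505\le\nu\le\rho$ let

$$Q_\nu(t)=\nu e^{(2-m)t}+(1-\nu)e^{-mt}.$$

This function is convex, with $Q_\nu(0)=1$ and $-Q_\nu'(0)=m-2\nu\in(0,0.053)$. Thus $Q_\nu(t)\ge0.94$ for $t\le1$, while for $t\ge1$ its first term exceeds 1. Therefore $Q_\nu''\ge(2-m)^2Q_\nu\ge0.8$ on $\mathbb R$, and

$$Q_\nu(t)\ge1-(m-2\nu)t+0.4t^2\ge1-\frac{(m-2\nu)^2}{1.6}.\tag{8}$$

Set $t=\log\tau$, $\sigma=\chi+\tau$, $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$. Inserting the lower bound (6) for $a$ into (7), we see that it suffices to prove

$$T:=c\big(\rho\lambda\sigma^2\tau^{-m}-1\big)+\rho Q_\lambda(t)-\lambda'\ge0.$$

*Case 1: $\theta\theta'\le1/25$.* Here $\chi>0.98$, so (8) gives

$$\sigma\tau^{-m/2}\ge1.98\,Q_{1/1.98}(t/2)\ge1.98\cdot0.998 .$$

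Since $\rho\lambda\ge0.2619$, we get $\rho\lambda\sigma^2\tau^{-m}\ge1.02$. Since $m-2\lambda<0.043$, (8) also gives $\rho Q_\lambda(t)\ge\rho-0.0007$. Thus

$$T\ge0.02c+\rho-0.0007-\lambda'.$$

This is positive if $\lambda'=0.51$. If $\lambda'=\rho$, then $c>1/25$, and it is again positive.

*Case 2: $\theta\theta'>1/25$.* Now $\theta,\theta'>1/25$, so $\lambda=\lambda'=\rho$. Put

$$y=c/\rho,\qquad S=\rho\sigma,\qquad z=c\sigma/\tau=yS/\tau,\qquad J(u)=(u-1)^2/u .$$

Then

$$T/\rho=y\big(S^2\tau^{-m}-1\big)+Q_\rho(t)-1.\tag{9}$$

We have $c>1/24$ and, by (6), $c/2<c\sigma^2<1+a<25$. Hence $0.08<y<98$.

Again by (6),

$$\frac{\chi^2}{1-\chi^2}=(1+a)\Big(1+\frac1c\Big)\ge(c\sigma^2+\tau^2)\Big(1+\frac1c\Big)=(\sigma+\tau)^2+\sigma\tau J(z).$$

We multiply by $1-\chi^2$, which exceeds $1/26$, and use $\chi=\sigma-\tau$. This gives

$$(\sigma^2-\tau^2)^2\ge4\sigma\tau A,\qquad A=1+J(z)/104 .$$

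By (4), $2\rho^{3/2}=1-\rho^2$. Taking square roots and applying the weighted arithmetic–geometric mean inequality, we obtain

$$S^2\ge\rho^2\tau^2+(1-\rho^2)\sqrt{S\tau A}\ge\tau^{2\rho^2}(S\tau A)^{(1-\rho^2)/2}.$$

We solve for $S$. Since $A\ge1$ and $2(1-\rho^2)/(3+\rho^2)>0.45$,

$$S^2\ge\tau^{2p}A^{0.45}.\tag{10}$$

Note that $2p-m=m-2\rho=\varepsilon$. Then (8)–(10) and the inequality $u-1\ge\log u$ yield

$$T/\rho\ge\varepsilon t(y-1)+0.4t^2+0.45\,y\log A.\tag{11}$$

If $t(y-1)\ge0$, we are done. If $t>0$ and $S\ge\tau$, then (8) and (9) give

$$T/\rho\ge\big(0.08(2-m)-\varepsilon\big)t>0 .$$

Two possibilities remain:

- $t>0$, $y<1$ and $S<\tau$. Then $z<y<1$.
- $t<0$ and $y>1$. Then $S\ge\tau^p>\tau$ by (10), so $z>y>1$.

In both, $J(z)\ge J(y)$. The bounds on $y$ give $J(y)<104$, and $\log(1+u)\ge u/2$ on $[0,1]$. Hence

$$0.45\,y\log A\ge\frac{0.45}{208}(y-1)^2\ge0.002(y-1)^2 .$$

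Since $\varepsilon^2<4\cdot0.4\cdot0.002$, the right side of (11) is non-negative. □

Next we treat the scalar recurrences to which (2) will be reduced.

**THEOREM 1.** *Let $h_n>0$ for $n\ge-1$, and let $f_n>0$ and $\beta_n\in(0,1)$ for $n\ge0$. Put $\theta_n=h_n/(h_{n-1}+h_n)$, and assume that for all $n\ge0$*

$$\frac{f_{n+1}}{f_n}=\frac{\theta_{n+1}(1-\beta_n)}{1+\theta_n\theta_{n+1}},\tag{12}$$

$$\beta_{n+1}(1-\beta_n)(1-\theta_{n+1})=\theta_{n+1}(\beta_n+\theta_n\theta_{n+1}).\tag{13}$$

*Then*

(a) $\displaystyle\sum_{j\ge n}h_j\le600\,\rho^n(h_{-1}+h_0)$ *for all $n\ge0$;*

(b) $\displaystyle\limsup_{n\to\infty}f_n^{1/n}\le\omega$.

*Proof.* (a) Put $w_n=\theta_n(1-\beta_n)/\beta_n>0$. Fix $n$, omit this index, and mark the index $n+1$ by a prime. With $a=h_{n-1}/h_n$ and $c=h_{n+1}/h_n$, the numbers $\theta,\theta'$ are those of Lemma 1, and we define $\chi$ as there. Substituting $\beta=\theta/(\theta+w)$ and $\beta'=\theta'/(\theta'+w')$ in (13) gives

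$$w(1-\theta')/\theta=(\theta'+w')(1+\theta\theta'+\theta'w).$$

We add $w\theta'(1-\theta')$ to both sides and divide by $(1+\theta\theta')w(1-\theta')$. The result is

$$1+a=c\Big(\chi^2+\frac1w\Big)(1+w')+\frac{w'}w.\tag{14}$$

By the Cauchy–Schwarz inequality, (6) holds with $\tau=\sqrt{w'/w}$. Lemma 1 therefore shows that

$$\Phi_{n+1}\le\rho\,\Phi_n,\qquad\text{where}\quad\Phi_n=\big(h_n+\lambda(\theta_n)h_{n-1}\big)w_n^{m/2}.\tag{15}$$

It remains to remove $w_n$ from the estimate. Since $\chi^2>1/2$, identity (14) also gives

$$h_{n+1}\le\min\Big\{w_n,\frac2{1+w_{n+1}}\Big\}(h_{n-1}+h_n).\tag{16}$$

As $\min\{w,2\}\le\sqrt2\,w^{m/2}$ and $\sqrt2/0.51<3$, it follows that $h_{n+1}\le3\Phi_n$.

Let $E=h_{-1}+h_0$ and $G_n=h_n+h_{n-1}/3$. Let $M\ge1$ be the first index with $w_M<11$, or $M=\infty$ if there is none. For $n+1<M$, (16) gives $h_{n+1}\le(h_{n-1}+h_n)/6$, that is, $G_{n+1}\le G_n/2$. Hence

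$$h_n\le G_n\le\rho^nE,\qquad 0\le n<M.$$

If $M$ is finite, (16) gives

$$h_M+h_{M-1}\le3h_{M-1}+2h_{M-2}\le6G_{M-1}\le6\rho^{M-1}E .$$

Since $11^{m/2}<4$, we have $\Phi_M\le24\rho^{M-1}E$. By (15), $h_n\le3\Phi_{n-1}\le72\rho^{n-2}E$ for $n>M$. Thus $h_n\le72\rho^{n-2}E$ for every $n\ge0$, and (a) follows from $72/(\rho^2(1-\rho))<600$.

(b) The geometric mean $\mathcal G$ of $n$ positive numbers is superadditive [4, Ch. II]:

$$\mathcal G(u+v)\ge\mathcal G(u)+\mathcal G(v).$$

In particular, $\mathcal G(1-u)\le1-\mathcal G(u)$ for entries in $(0,1)$. Let $\bar\beta$ and $\bar\theta$ be the geometric means of $\beta_j$ and $\theta_j$ over $1\le j\le n$, and let $\eta=(\beta_0\theta_0)^{1/n}$. Because $\beta_n,\theta_n<1$, the means over $0\le j\le n-1$ are at least $\eta\bar\beta$ and $\eta\bar\theta$. Taking geometric means in (12) and (13), we get

$$\Big(\frac{f_n}{f_0}\Big)^{1/n}\le\frac{\bar\theta(1-\eta\bar\beta)}{1+\eta\bar\theta^2},\qquad \bar\beta(1-\eta\bar\beta)(1-\bar\theta)\ge\eta\bar\theta(\bar\beta+\bar\theta^2).$$

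Let $\ell=\limsup f_n^{1/n}$, which we may assume positive. Since $\eta\to1$, passing to a subsequence gives $\beta,\theta\in[0,1]$ with

$$\ell\le\frac{\theta(1-\beta)}{1+\theta^2},\qquad\beta(1-\beta)(1-\theta)\ge\theta(\beta+\theta^2).\tag{17}$$

These inequalities force $0<\theta<1$. The second one fails at $\beta=0$, so we can decrease $\beta$ until it becomes an equality. The first one remains true.

Put $q=\theta(1-\beta)/(1+\theta^2)\in[\ell,\frac12)$. Substituting $\beta=1-q(1+\theta^2)/\theta$ in the equality gives $\psi(\theta,q)=0$. By (5), $\ell\le q\le\omega$. □

We can now prove the main result.

**THEOREM 2.** *Let $F\colon D\subseteq\mathbb R\to\mathbb R$ be any function, and let $\{x_n\}$, $n\ge-2$, be a one-sided orbit of* (2). *Then exactly one of the following holds.*

(a) *$|F(x_n)|\ge|F(x_{n-1})|$ for all $n\ge0$, and $|x_{n+1}-x_n|\to\infty$.*

(b) *The orbit converges to some $x^*\in\mathbb R$, and*

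$$\limsup_{n\to\infty}|x_n-x^*|^{1/n}\le\rho,\qquad\limsup_{n\to\infty}|F(x_n)|^{1/n}\le\omega.\tag{18}$$

*In case* (b), *$x^*$ solves* (1) *if $x^*\in D$ and $F$ is continuous at $x^*$.*

*Moreover, if $F(x_N)\,[x_N,x_{N-1},x_{N-2}]>0$ for some $N\ge0$, then* (b) *holds and*

$$|x_n-x^*|\le600\,\rho^{\,n-N}|x_{N+1}-x_{N-1}|,\qquad n\ge N.\tag{19}$$

*Proof.* The method and the statement are invariant under $x\mapsto-x$ and $F\mapsto-F$. So we may assume

$$f_n=F(x_n)>0,\qquad h_n=x_n-x_{n+1}>0 .$$

Put $\theta_n=h_n/(h_{n-1}+h_n)$, $s_n=[x_n,x_{n-1}]$ and

$$g_n=h_{n-1}[x_n,x_{n-1},x_{n-2}]=\theta_{n-1}(s_{n-1}-s_n).$$

Then (2) reads

$$L_n=s_n-g_n=f_n/h_n>0,\qquad n\ge0.\tag{20}$$

Consequently,

$$s_{n+1}=L_n-f_{n+1}/h_n,\qquad g_{n+1}=\theta_n(g_n+f_{n+1}/h_n).\tag{21}$$

Suppose first that $g_N>0$ for some $N\ge0$. By (21), $g_n>0$ for all $n\ge N$. For these $n$ put $\beta_n=\theta_ng_n/L_n>0$ and $q_n=f_{n+1}/f_n$. From (20) and (21),

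$$\frac{g_{n+1}}{L_n}=\beta_n+\theta_nq_n,\qquad \frac{L_{n+1}}{L_n}=q_n\frac{1-\theta_{n+1}}{\theta_{n+1}}=1-q_n-(\beta_n+\theta_nq_n).$$

The last equality is (12), and it shows that $\beta_n<1$. Dividing the first quotient by the second and using (12), we get

$$\beta_{n+1}=\frac{\theta_{n+1}^2}{1-\theta_{n+1}}\Big(\frac{\beta_n}{q_n}+\theta_n\Big)=\frac{\theta_{n+1}}{1-\theta_{n+1}}\cdot\frac{\beta_n+\theta_n\theta_{n+1}}{1-\beta_n},$$

which is (13). Theorem 1, with indices shifted by $N$, gives (18) and (19).

Suppose now that $g_n\le0$ for all $n\ge0$. Then $\{s_n\}$ is non-decreasing. By (21), $|g_{n+1}|\le|g_n|-f_{n+1}/h_n$, so $f_{n+1}/h_n\to0$.

If $s_N>0$ for some $N\ge0$, then $L_n\ge s_n\ge s_N$ for $n\ge N$. Hence

$$\frac{h_{n+1}}{h_n}=\frac{f_{n+1}}{h_nL_{n+1}}\to0,\qquad\frac{f_{n+1}}{f_n}=\frac{f_{n+1}}{h_nL_n}\to0,$$

and (b) holds with both upper limits equal to zero. Otherwise $f_n\ge f_{n-1}$ for all $n\ge0$. Then $f_{n+1}/h_n\to0$ forces $h_n\to\infty$, which is (a).

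Finally, in case (b) we have $F(x_n)\to0$, which gives the assertion about $F(x^*)$. □

**REMARK 1.** The semilocal theorems in [1] and [5] deduce convergence from Lipschitz constants and initial data. Theorem 2 instead makes an assumption on the orbit, and its constants do not depend on $F$. No attempt was made to optimize the factor 600.

One decrease of the residual at an index $n\ge0$ excludes (a). In particular, a strictly monotone continuous function on $\mathbb R$ without zeros, such as $e^x$, has no one-sided orbit along which the residuals decrease. Newton's method does have such orbits.

The closest universal estimate known to us is Radzik's lemma [6]. It says that along monotone Newton iterates for a convex function, the product $|F(x_n)F'(x_n)|$ decreases by a factor of at least 4 at each step. It gives no universal rate for $|x_n-x^*|$, as the functions $x^\mu$ show.

Estimate (18) does not extend to systems with the componentwise order. Take $F(u,v)=(u^2,v^2-u)$, a triangular system of the kind used in [3], with $[x,y]=F'((x+y)/2)$. Then (2) is Newton's method, and

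$$u_n=(2\sqrt2-2)\,2^{-n},\qquad v_n=2^{-n/2}$$

is a decreasing orbit with positive residuals. Its R-factor is $2^{-1/2}>\rho$.

## 3. LOCAL ANALYSIS

We now examine orbits near a given zero, beginning with the sharpness of (18).

**THEOREM 3.** (a) *The sequence $x_n=\rho^n$ is a one-sided orbit of* (2) *for $F(x)=x^\mu$, $x\ge0$, where*

$$\mu=\frac{\log\big(2\rho^2/(1+\rho)^2\big)}{\log\rho}=2.203\ldots.$$

(b) *There are $r\in(0,\rho]$ and $\mu>0$ such that $x_n=r^n$ is a one-sided orbit of* (2) *for $F(x)=x^\mu$, and $F(x_n)=\omega^n$.*

*Proof.* Let $r,q>0$ and $\theta=r/(1+r)$. Consider a decreasing sequence with $h_n$ proportional to $r^n$, and values $f_n=q^n$. By (20), it is an orbit if and only if

$$(1+\theta)\,r\,(q^{-1}-1)-\theta r^2(q^{-2}-q^{-1})=1.$$

After multiplication by $q^2(1-\theta)^2$, this becomes $\psi(\theta,q)=0$.

For $r=\rho$, (4) is equivalent to $4\theta(1-\theta)(1+\theta^2)=1$. Hence $\psi(\theta,2\theta^2)=0$, which proves (a).

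For $q=\omega$, (5) supplies a zero $\theta\in(0,1)$, and hence a one-sided orbit with decreasing residuals. Theorem 2 gives $r\le\rho$. Taking $\mu=\log\omega/\log r$ proves (b). □

Alternative (a) of Theorem 2 also occurs. For $r=5$, the equation $\psi=0$ becomes $61q^2-180q+125=0$, which has two roots greater than 1.

At zeros of higher multiplicity, monotone convergence is impossible.

**THEOREM 4.** *Let $\mu\ge3$ be an integer, and let $F$ be of class $C^\mu$ near a zero $x^*$ of multiplicity exactly $\mu$. Then no orbit of* (2) *converging to $x^*$ is strictly monotone from some index on.*

*Proof.* Suppose there is such an orbit. We may assume that $x^*=0$, $x_n\downarrow0$ and $F^{(\mu)}(0)=\mu!$. Then $F$, $F'$ and $F'''$ are asymptotic at $0$ to $x^\mu$ and its corresponding derivatives. The error formula for interpolation gives

$$L_n=F'(x_n)-\tfrac16F'''(\xi_n)(x_{n-1}-x_n)(x_{n-2}-x_n),\qquad x_n\le\xi_n\le x_{n-2}.$$

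With $u_n=x_{n+1}/x_n\in(0,1)$ and $B=\binom\mu3$, we obtain

$$\frac1{1-u_n}=\frac{x_nL_n}{F(x_n)}\le\mu+o(1)-\big(B+o(1)\big)\Big(\frac1{u_{n-1}}-1\Big)\Big(\frac1{u_{n-1}u_{n-2}}-1\Big).$$

It follows that $u=\limsup u_n$ lies in $(0,1)$ and satisfies

$$\frac1{1-u}+B\Big(\frac1u-1\Big)\Big(\frac1{u^2}-1\Big)\le\mu .$$

For $v=u/(1-u)$ this implies

$$\mu-1\ge\frac v2+\frac v2+\frac{2B}{v^2}\ge3\Big(\frac B2\Big)^{1/3}.$$

Cubing gives $9\mu(\mu-2)\le4(\mu-1)^2$, that is, $5(\mu-1)^2\le9$. This is false for $\mu\ge3$. □

Finally, we show that no other method in family (3) has a universal rate.

**THEOREM 5.** *Let $k=1$ or $k\ge3$, and let $\{e_n\}$, $n\ge0$, be any positive sequence tending to zero. Then there are a continuous, strictly increasing function $F\colon\mathbb R\to\mathbb R$ with $F(0)=0$, and a one-sided orbit of* (3), *such that $x_n\to0$ and $x_n\ge e_n$ for all $n\ge0$.*

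*Proof.* It suffices to construct sequences $x_n$ and $f_n$, $n\ge-k$, that decrease strictly to zero, obey (3) with $F(x_n)=f_n$, and satisfy $x_n\ge e_n$. We then obtain $F$ by piecewise linear interpolation, extended linearly outside $[0,x_{-k}]$.

Write $h_n=x_n-x_{n+1}$. By Lagrange's formula, (3) holds if

$$f_n=\frac{\Lambda_n}{\Gamma_n+1/h_n},\tag{22}$$

where

$$\Gamma_n=\sum_{j=1}^k\frac1{x_{n-j}-x_n},\qquad \Lambda_n=\sum_{j=1}^k\frac{f_{n-j}}{x_{n-j}-x_n}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{x_{n-i}-x_n}{x_{n-i}-x_{n-j}}.$$

For $k=1$, take any strictly decreasing null sequence with $x_n\ge e_n$, and let $f_{-1}=1$. Then (22) reads $f_n=f_{n-1}h_n/(h_{n-1}+h_n)$, so $f_n$ decreases. It tends to zero because $h_n<h_{n-1}$ infinitely often.

Now let $k\ge3$. Choose $x_0>x_3>x_6>\cdots$ tending to zero, with

$$x_{3i+3}\ge\max\{e_{3i},e_{3i+1},e_{3i+2}\}.$$

Choose $x_{-k}>\dots>x_{-1}>x_0$, and put $f_{-j}=x_{-j}-x_0$ for $1\le j\le k$. Then $\Lambda_0=1$.

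Let $n$ be a multiple of 3. Suppose that the points up to $x_n$ and the values up to $f_{n-1}$ have been chosen, with $\Lambda:=\Lambda_n>0$. Put

$$x_{n+1}=x_n-\delta,\qquad x_{n+2}=x_n-2\delta,\qquad H=x_n-x_{n+3},$$

and define $f_n,f_{n+1},f_{n+2}$ by (22). We let $\delta\downarrow0$, keeping $H$ and all earlier choices fixed. The points preceding $x_n$ contribute $O(\delta)$ to $\Lambda_{n+1}$ and $\Lambda_{n+2}$. Thus $f_n=\Lambda\delta+O(\delta^2)$, and successively

$$\Lambda_{n+1}=\Lambda+O(\delta),\qquad\Gamma_{n+1}+\frac1{h_{n+1}}=\frac2\delta+O(1),\qquad f_{n+1}=\frac{\Lambda\delta}2+O(\delta^2),$$

$$\Lambda_{n+2}=\frac\Lambda2+O(\delta),\qquad\Gamma_{n+2}+\frac1{h_{n+2}}=\frac3{2\delta}+O(1),\qquad f_{n+2}=\frac{\Lambda\delta}3+O(\delta^2).$$

Since $k\ge3$, all three new values enter $\Lambda_{n+3}$. Let

$$\Pi=\prod_{i=1}^{k-3}\frac{x_{n-i}-x_{n+3}}{x_{n-i}-x_n}>0,$$

where an empty product equals 1. Then

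$$\Lambda_{n+3}=\frac{H\Pi}{2\delta^2}(f_{n+2}-2f_{n+1}+f_n)+O(1)=\frac{H\Pi\Lambda}{6\delta}+O(1).$$

For small $\delta$ we therefore have

$$x_{n+2}>x_{n+3},\qquad 0<f_{n+2}<f_{n+1}<f_n<f_{n-1}/2,\qquad\Lambda_{n+3}>0 .$$

Induction gives the required sequences. □

**REMARK 2.** The local theorems in [1], [5] and [7] assume a simple zero. For multiple zeros, the secant method is treated in [2] and [9], and Stewart [8] developed a general theory of linear convergence for multipoint iterations. Looking for geometric orbits of a power function, as in Theorem 3, is the standard device in that work. Theorem 4 is akin to Stewart's numerical observation that Muller's method produces complex iterates at multiple zeros.

Those analyses fix a multiplicity and study the limit of consecutive error quotients. Theorem 2 assumes neither a multiplicity nor the existence of such a limit. Together with Theorem 3, it shows that among all bounded one-sided orbits, however irregular, the largest R-factors are attained by geometric ones.

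Theorem 4 leaves open whether typical non-monotone real orbits of (2) converge at a zero of multiplicity three or more.

## REFERENCES

[1] Argyros, I. K., *A convergence analysis of an iterative algorithm of order 1.839… under weak assumptions*, Rev. Anal. Numér. Théor. Approx., **32**, no. 2, pp. 123–134, 2003.

[2] Díez, P., *A note on the convergence of the secant method for simple and multiple roots*, Appl. Math. Letters, **16**, pp. 1211–1215, 2003.

[3] Esparza, J., Kiefer, S. and Luttenberger, M., *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput., **39**, pp. 2282–2335, 2010.

[4] Hardy, G. H., Littlewood, J. E. and Pólya, G., *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[5] Potra, F. A., *On an iterative algorithm of order 1.839… for solving nonlinear operator equations*, Numer. Funct. Anal. Optimiz., **7**, no. 1, pp. 75–106, 1984–85.

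[6] Radzik, T., *Newton's method for fractional combinatorial optimization*, Proc. 33rd IEEE Symposium on Foundations of Computer Science, pp. 659–669, 1992.

[7] Sidi, A., *Generalization of the secant method for nonlinear equations*, Appl. Math. E-Notes, **8**, pp. 115–123, 2008; extended version, arXiv:2012.04248.

[8] Stewart, G. W., *The convergence of multipoint iterations to multiple zeros*, SIAM J. Numer. Anal., **11**, pp. 1105–1120, 1974.

[9] Tan, Y., Ye, C., Zhang, Q. and Zhao, S., *On convergence of the secant method*, arXiv:2510.13228, 2025.

[10] Traub, J. F., *Iterative Methods for the Solution of Equations*, Prentice Hall, Englewood Cliffs, NJ, 1964.
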